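\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\VaR}{VaR}

\begin{document}

\title{Exact tail bounds from the liquidity risk profile\\ of a dynamic risk measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the entropic risk measure, a bound on the liquidity risk profile of a loss gives Chernoff's bound on its tail. We find the counterpart for minimal supersolutions of Brownian backward stochastic differential equations (BSDEs) with generator $|z|^p/p$, $p\ge2$. The largest tail probability compatible with a nonnegative bound on the profile is given exactly by the chi distribution with $p/(p-1)$ degrees of freedom. We then consider smooth radial generators whose local growth exponent is nondecreasing and at least two, and centered losses whose profile lies below that of the terminal value of a Brownian motion. We characterize the generators in this class for which all such losses have tails below a fixed multiple of the normal tail, and compute the best asymptotic multiple. It is $2e$ for $\cosh|z|-1$. Finally, for $1<r\le2$ we prove a sharp inequality between the probability of an event and the least $L^r$ norm of a drift that forces it.
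\end{abstract}

\noindent\textbf{MSC:} 60E15, 60H10, 91G70, 93E20.\\
\textbf{Keywords:} dynamic risk measures, superquadratic BSDEs, liquidity risk profile, deviation inequalities, Bessel processes.

\section{Introduction}

Let $(\Omega,\mathcal F,P)$ carry a $d$-dimensional Brownian motion $(W_t)_{t\in[0,1]}$ with first coordinate $B$ and completed filtration $(\mathcal F_t)$, where $\mathcal F=\mathcal F_1$. We study the consequences of the concentration inequality
\begin{equation}\label{eq:conc}
\cE(\lambda X)\le\lambda E[X]+l(\lambda)\qquad\text{for all }\lambda\ge0,
\end{equation}
in which $X\in L^2$ is a loss and $\cE(X)$ is the initial value of the minimal supersolution of a BSDE with generator $g$ and terminal condition $X$. Lacker \cite{Lacker} called $\lambda\mapsto\cE(\lambda X)$ the \emph{liquidity risk profile} of $X$. He related it to the tail of $X$ for law invariant risk measures such as shortfall risk. Tangpi \cite{Tangpi} took up \eqref{eq:conc} for BSDEs, allowing generators of arbitrarily fast growth, and losses that are Lipschitz functions of $W$. Bayraktar and Lim \cite{BL} have recently bounded the profiles of stochastic integrals.

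These last two works derive \eqref{eq:conc} from the structure of $X$. We go in the other direction. \emph{If nothing is known about a loss except a bound on its profile, how large can its tail be, and what is gained when the generator grows faster?}

For $g(z)=|z|^2/2$ the profile is the logarithmic Laplace transform, and one gets Chernoff's bound $e^{-l^*(x)}$, where $l^*(x):=\sup_{\lambda\ge0}(\lambda x-l(\lambda))$. But entropic risk measures are essentially the only ones that are both time-consistent and law invariant \cite{KS,BDMS}. In general, then, the profile is not a function of the law of $X$. The deviation inequality of \cite[Section 3.2]{Tangpi} requires a subsolution of a certain PDE. The subsolutions exhibited there are logarithms, which lead back to bounds of Chernoff type. To our knowledge, it was not known whether superquadratic growth gives anything better.

The answer involves the chi distribution with a fractional number $r$ of degrees of freedom. Write
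\[
f_r(s):=c_rs^{r-1}e^{-s^2/2},\qquad c_r:=\frac{2^{1-r/2}}{\Gamma(r/2)},\qquad \Psi_r(x):=\int_x^\infty f_r(s)\,ds .
\]
Then $\Psi_2(x)=e^{-x^2/2}$ and $\Psi_1=2\bar\Phi$, where $\bar\Phi$ is the standard normal tail. For $x>0$, $\Psi_r(x)$ is strictly increasing in $r$, by additivity of gamma laws.

\begin{theorem}\label{thm:exact}
Let $g(z)=|z|^p/p$ with $2\le p<\infty$, and put $r:=p/(p-1)$. Let $l:[0,\infty)\to[0,\infty]$ and $x>0$ satisfy $0<l^*(x)<\infty$. Then
\[
\sup\big\{P(X\ge x):\ X\in L^2,\ \cE(\lambda X)\le l(\lambda)\text{ for all }\lambda\ge0\big\}
=\Psi_r\Big(\big(r\,l^*(x)\big)^{1/r}\Big).
\]
\end{theorem}

The case $p=2$ is classical. Applied to $X-E[X]$, the theorem bounds the deviations of any loss satisfying \eqref{eq:conc}. The natural choice there is $l=g$, since $g$ is the profile of $B_1$ and the best bound valid for all $1$-Lipschitz losses (Remark \ref{rem:lip}). For a radial generator, written $g(z)=g(|z|)$, we therefore put
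\[
\Pi_g(x):=\sup\big\{P(X-E[X]\ge x):\ X\in L^2\text{ satisfies \eqref{eq:conc} with }l=g\big\}.
\]
For the power generators, Theorem \ref{thm:exact} gives $\Pi_g\le\Psi_{p/(p-1)}$. Its extremal losses are not centered, however. Our second result shows that centering is asymptotically free, and it covers generators of arbitrarily fast growth. We assume:
\begin{itemize}
\item[(G)] $g\in C^1[0,\infty)\cap C^2(0,\infty)$, $g(0)=g'(0)=0$, $g'>0$ on $(0,\infty)$, and the local exponent $\pi(z):=1+zg''(z)/g'(z)$ is nondecreasing and at least $2$.
\end{itemize}
Every nonzero, everywhere convergent sum $\sum_ka_k|z|^{p_k}$ with $a_k\ge0$ and $p_k\ge2$ satisfies (G). Let $\lambda_x$ be the solution of $g'(\lambda_x)=x$, and set
\[
\nu(x):=\frac{\pi(\lambda_x)}{\pi(\lambda_x)-1},\qquad
\bar\nu(x):=\frac1x\int_0^x\nu(s)\,ds,\qquad
L_g:=\limsup_{x\to\infty}\,(\nu(x)-1)\log x .
\]
The function $\nu$ is nonincreasing with values in $(1,2]$.

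\begin{theorem}\label{thm:general}
Assume \emph{(G)}.
\begin{itemize}
\item[(i)] For all $x>0$ one has $\Psi_1(x)\le\Pi_g(x)\le\Psi_{\bar\nu(x)}(x)$. Moreover, for every $M>1$,
\[
\liminf_{x\to\infty}\frac{\Pi_g(x)}{\Psi_{\nu(Mx)}(x)}\ge1-M^{-2}.
\]
\item[(ii)] If $(\nu(x)-\nu(2x))\log x\to0$, then $\Pi_g(x)\sim c_{\nu(x)}\,x^{\nu(x)-2}e^{-x^2/2}$ as $x\to\infty$.
\item[(iii)] One has $\limsup_{x\to\infty}\Pi_g(x)/\bar\Phi(x)=2e^{L_g}$. In particular, $\Pi_g\le C\bar\Phi$ for some constant $C$ if and only if $L_g<\infty$.
\end{itemize}
\end{theorem}

\begin{example}
The hypothesis of (ii) holds if $\nu$ is constant, or if $(\nu(x)-1)\log x$ has a finite limit. Computing $\pi$ gives, for $p\ge2$ and $\alpha>0$:
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|cccc}
g(z)&|z|^p/p&|z|^2e^{|z|^\alpha}&\cosh|z|-1&\exp(e^{|z|^2})-e\\\hline
\Pi_g(x)\sim&c_{p/(p-1)}\,x^{-\frac{p-2}{p-1}}e^{-x^2/2}&2e^{1/\alpha}\,\bar\Phi(x)&2e\,\bar\Phi(x)&2\,\bar\Phi(x)
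\end{array}
\]
In contrast, $\Pi_g\equiv1$ for $g(z)=|z|^p/p$ with $1<p<2$; see Remark \ref{rem:sub}.
\end{example}

Chernoff's bound exceeds the normal tail by a factor of order $x$. For sums of bounded independent variables, this ``missing factor'' was recovered by Pinelis \cite{Pinelis} and Talagrand \cite{Talagrand}, among others. Here the loss has no prescribed structure, and the growth of the generator decides how much of the factor is recovered.

Theorem \ref{thm:exact} can also be read as the solution of a problem with a weak terminal condition, in the sense of Bouchard, Elie and R\'eveillac \cite{BER}. It is related as well to the minimization of a $g$-expectation over losses with a given law, which Xu, Xu and Zhou \cite{XXZ} solve for special Lipschitz generators. Our proof is a verification argument for reaching a goal in finite time, as in Sudderth and Weerasinghe \cite{SW}. In their setting one control maximizes both the variance and the ratio of drift to variance. Here these two aims conflict, and the optimal compromise is a Bessel process of dimension $2-r$. For Theorem \ref{thm:general} we use a put option on a truncated version of this process.

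Section 2 proves the two theorems. Section 3 contains the dual inequality for the cost of forcing an event, and applications to transport-type inequalities and value at risk.

\section{Tails of concentrated losses}

\paragraph{2.1 Minimal supersolutions.}
Let $g\ge0$ be convex and radial with $g(0)=0$. A predictable process $Z$ is \emph{admissible} if $\int_0^1(|Z_t|^2+g(Z_t))\,dt<\infty$ a.s.\ and $\int Z\,dW$ is a supermartingale. The initial value of the minimal supersolution of Drapeau, Heyne and Kupper \cite{DHK} is
\begin{equation}\label{eq:def}
\cE(X)=\inf\Big\{y:\ y-\int_0^1g(Z_t)\,dt+\int_0^1Z_t\,dW_t\ge X\text{ for some admissible }Z\Big\},\qquad X\in L^2,
\end{equation}
with $\inf\emptyset=\infty$. We use only this formula. It shows that $\cE$ is convex, increasing and cash additive, with $\cE(0)=0$ and $\cE(X)\ge E[X]$. A horizon $T$ is reduced to $1$ by replacing $g$ with $Tg(\cdot/\sqrt T)$.

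We call an It\^o process $Y$ a \emph{regular supersolution} if
\[
dY_t=b_t\,dt+Z_t\,dW_t,\qquad b_t\le-g(Z_t),\qquad E\int_0^1|Z_t|^2\,dt<\infty .
\]
In that case $\cE(X)\le Y_0$ whenever $X\le Y_1$.

\begin{remark}\label{rem:lip}
Assume (G). If $X=E[X]+\int_0^1Z\,dW$ with $|Z|\le1$, then $\lambda E[X|\mathcal F_t]+(1-t)g(\lambda)$ is a regular supersolution, so \eqref{eq:conc} holds with $l=g$. By the Clark--Ocone formula, this applies to $X=\phi(W)$ when $|\phi(w)-\phi(w')|\le\sup_t|w_t-w'_t|$.

Equality holds for $X=B_1$. Indeed, let $(y,Z)$ be as in \eqref{eq:def} for $\lambda B_1$. Conditioning shows that $Y_t:=y-\int_0^tg(Z)\,ds+\int_0^tZ\,dW\ge\lambda B_t$. Under the measure that gives $B$ the constant drift $x=g'(\lambda)$, the process $Y_t-tg^*(x)$ is a local supermartingale with an integrable lower bound. Hence $y\ge\lambda x-g^*(x)=g(\lambda)$. In particular, the quadratic bound on the profile stated in \cite[Section 2]{Tangpi} for rapidly growing generators cannot hold for all $\lambda$ when $g$ is superquadratic. We do not use it.
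\end{remark}

Integrating $(f_r(s)/s)'=-f_r(s)(1+(2-r)/s^2)$ over $[x,\infty)$ gives
\begin{equation}\label{eq:mills}
\Psi_r(x)\le\frac{f_r(x)}x\le(1+x^{-2})\Psi_r(x),\qquad x>0,\ r\in[1,2].
\end{equation}
Thus $\Psi_r(x)\sim c_rx^{r-2}e^{-x^2/2}$ as $x\to\infty$, uniformly in $r\in[1,2]$.

\paragraph{2.2 Power generators.}
In this paragraph $2\le p<\infty$ and $r=p/(p-1)$, so that $(r-1)p=r$.

\begin{lemma}\label{lem:max}
If $Z$ is predictable and $\int_0^1|Z_t|^p\,dt<\infty$ a.s., then for every $y>0$,
\[
P\Big(\max_{t\le1}\Big(\int_0^tZ\,dW-\frac1p\int_0^t|Z|^p\,ds\Big)\ge y\Big)\le\Psi_r\big((ry)^{1/r}\big).
\]
\end{lemma}

\begin{proof}
For $\tau,y>0$ define $\xi>0$ by $y=\tau^{1-r/2}\xi^r/r$, and put
\[
U(\tau,y):=\Psi_r(\xi),\qquad v:=\xi/\sqrt\tau,\qquad w:=c_r\tau^{r/2-1}e^{-\xi^2/2}.
\]
(For $p>2$, $w$ is the classical Barenblatt profile of Trudinger's doubly nonlinear equation, up to a change of variables.) Since $\partial_y\xi=\tau^{r/2-1}\xi^{1-r}$, we have
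\[
U_y=-w,\qquad U_{yy}=wv^{2-r},\qquad U_\tau=\Big(\frac12-\frac1p\Big)wv^r\ge0 .
\]
Writing $|z|=sv^{r-1}$ and using the convexity of $s^p$ as a function of $s^2$, we obtain
\[
-U_\tau+\frac{|z|^p}pU_y+\frac{|z|^2}2U_{yy}=wv^r\Big(\frac{s^2-1}2-\frac{s^p-1}p\Big)\le0 .
\]
Fix $\varepsilon>0$ and $\eta\in(0,y)$. Let $D_t:=y-\int_0^tZ\,dW+\frac1p\int_0^t|Z|^p\,ds$, and let $\sigma$ be the first time $D$ reaches $\eta$. By It\^o's formula, $U(1+\varepsilon-t,D_t)$ stopped at $\sigma$ is a bounded supermartingale. Hence
\[
U(1+\varepsilon,y)\ge U(\varepsilon,\eta)P(\sigma\le1)\ge U(\varepsilon,\eta)\,P\big(\min_{t\le1}D_t\le0\big).
\]
Let $\eta\downarrow0$ and then $\varepsilon\downarrow0$.
\end{proof}

We now construct the extremal processes. Given $a,\varepsilon>0$ and $N\in(0,\infty]$, put $\tau_t:=1+\varepsilon-t$. Let $S$ solve
\begin{equation}\label{eq:S}
dS_t=(R_t\wedge N\tau_t)^{r-1}\,dB_t,\qquad R_t:=(rS_t)^{1/r},\qquad R_0=a,
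\end{equation}
with absorption at $0$. The coefficient is locally Lipschitz on $(0,\infty)$ and grows sublinearly. So there is a unique such solution, and it is a Markov process and a martingale. Set
\begin{equation}\label{eq:D}
D_t:=\tau_t^{1-r}S_t,\qquad\zeta_t:=\big((R_t/\tau_t)\wedge N\big)^{r-1}.
\end{equation}

\begin{lemma}\label{lem:ext}
\begin{itemize}
\item[(a)] One has $dD_t=b_t\,dt+\zeta_t\,dB_t$ with $b_t\ge\zeta_t^p/p$.
\item[(b)] If $N=\infty$, then $R_t\le a+\max_{s\le1}|B_s|$ and $P(S_1=0)=\Psi_r(a)$.
\item[(c)] If $N<\infty$, then $P(S_1=0)\ge\big(1-(a^2+1)/N^2\big)\Psi_r(a)$.
\item[(d)] If $N<\infty$ and $\phi$ is bounded and Lipschitz, the integrand in the martingale representation of $\phi(S_1)$ is bounded by $\Lip(\phi)\,(N(1+\varepsilon))^{r-1}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The product rule gives $b_t=(r-1)\tau_t^{-r}S_t=(R_t/\tau_t)^r/p\ge\zeta_t^p/p$.

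(b) Up to its absorption time $T_0$, It\^o's formula gives $dR_t=dB_t-\frac{r-1}{2R_t}\,dt$. This proves the bound on $R$ and shows that $R$ is a Bessel process of dimension $2-r$. For such a process, $a^2/(2T_0)$ has the gamma law with shape $r/2$ and scale $1$; see \cite{GY}. Thus $P(T_0\le t)=\Psi_r(a/\sqrt t)$.

(c) Keep the notation $R,T_0$ for the process with $N=\infty$, and let $\sigma$ be the first time that $R_t\ge N\tau_t$. The two solutions agree up to $\sigma$, so it suffices to bound $P(\sigma<T_0\le1)$.

The function $u(\tau,R):=\Psi_r(R/\sqrt\tau)$ solves $u_\tau=\frac12u_{RR}-\frac{r-1}{2R}u_R$, and hence so does $k:=u_\tau$. With $\xi=R/\sqrt\tau$, \eqref{eq:mills} gives
\[
k(\tau,R)=\frac{\xi f_r(\xi)}{2\tau}\ge\frac{R^2}{2\tau^2}\,u(\tau,R),\qquad k(1,a)\le\frac{a^2+1}2\,\Psi_r(a).
\]
The process $k(1-t,R_t)$ is a nonnegative local martingale on $[0,T_0\wedge1)$. By the strong Markov property and optional stopping,
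\[
P(\sigma<T_0\le1)=E\big[u(1-\sigma,R_\sigma);\,\sigma<T_0\wedge1\big]
\le\frac2{N^2}E\big[k(1-\sigma,R_\sigma);\,\sigma<T_0\wedge1\big]\le\frac{2k(1,a)}{N^2}.
\]

(d) We use the standard coupling bound on the delta of an option, cf.\ \cite{Hobson}. Two solutions of \eqref{eq:S} started at time $t$ from $s\le s'$ remain ordered, and both are martingales. So $v(t,s):=E[\phi(S_1)|S_t=s]$ is $\Lip(\phi)$-Lipschitz in $s$. Let $J_t:=v(t,S_t)$ and let $C$ be the asserted bound. For $t<t'$,
\[
E[(J_{t'}-J_t)^2|\mathcal F_t]=\Var(v(t',S_{t'})|\mathcal F_t)\le\Lip(\phi)^2\Var(S_{t'}|\mathcal F_t)\le C^2(t'-t).
\]
Thus $\langle J\rangle_t-C^2t$ is a continuous supermartingale of finite variation, and is therefore nonincreasing.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Let $X$ satisfy the constraint, and let $\lambda,\eta>0$ be such that $\lambda x-l(\lambda)>\eta$. By \eqref{eq:def} there is an admissible $Z$ with
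\[
\int_0^1Z\,dW-\frac1p\int_0^1|Z|^p\,dt\ge\lambda x-l(\lambda)-\eta\qquad\text{on }\{X\ge x\}.
\]
Apply Lemma \ref{lem:max}, let $\eta\downarrow0$, and optimize over $\lambda$. This gives the upper bound.

Conversely, put $y:=l^*(x)$. Take $N=\infty$, $\varepsilon>0$ and $a=(ry)^{1/r}(1+\varepsilon)^{1/p}$, so that $D_0=y$. By Lemma \ref{lem:ext}(a,b), $D_1\in L^2$ and $-D$ is a regular supersolution. Hence $\cE(-D_1)\le-y$.

Let $X:=x(1-D_1/y)$. If $\lambda\ge y/x$, then $\lambda X\le\lambda x-D_1$, so
\[
\cE(\lambda X)\le\lambda x-y\le l(\lambda).
\]
The middle term vanishes at $\lambda=y/x$. By convexity, $\cE(\lambda X)\le0\le l(\lambda)$ for $\lambda\le y/x$. Finally, $P(X\ge x)=P(S_1=0)=\Psi_r(a)$, and we let $\varepsilon\downarrow0$.
\end{proof}

\paragraph{2.3 Generators of arbitrary growth.}
We now assume (G). Since $\pi(z)-1$ is the derivative of $\log g'(z)$ with respect to $\log z$, integration gives two facts.
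\begin{itemize}
\item[(F1)] $g'(z)/z$ is nondecreasing, $g(z)\le zg'(z)/2$, and $g(z)/z^2$ is nondecreasing.
\item[(F2)] If $p=\pi(z_0)$, then on $(0,z_0]$ the function $g'(z)/z^{p-1}$ is nonincreasing, $g(z)\ge zg'(z)/p$, and $g(z)/z^p$ is nonincreasing.
\end{itemize}
To obtain an almost centered extremal loss we shall take a positive part. The next lemma bounds the price of doing so. Put
\[
\psi_\theta(u):=\theta\log(1+e^{u/\theta}),\qquad\text{so that}\qquad u^+\le\psi_\theta(u)\le u^++\theta e^{-|u|/\theta}.
\]

\begin{lemma}\label{lem:plus}
Let $\theta:=g(1)+1/(2g(1))$. If $Y$ is a regular supersolution and $X\in L^2$ satisfies $X\le Y_1^+$, then $\cE(X)\le\psi_\theta(Y_0)$.
\end{lemma}

\begin{proof}
With $w:=\psi_\vartheta'(u)\in(0,1)$, one has $\psi_\vartheta''(u)=w(1-w)/\vartheta$ and
\[
\partial_\vartheta\psi_\vartheta(u)=-w\log w-(1-w)\log(1-w)\ge w(1-w).
\]
Let $\theta_t:=\theta-tg(1)\ge1/(2g(1))$. The process $\hat Y_t:=\psi_{\theta_t}(Y_t)$ has control $wZ$, where $Z$ is the control of $Y$. By (F1), $g(wZ)\le w^2g(Z)$. So the drift $\hat b$ of $\hat Y$ satisfies
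\[
\hat b+g(wZ)\le w(1-w)\big(-g(1)-g(Z)+g(1)|Z|^2\big)\le0,
\]
where the last step uses $g(z)\ge g(1)z^2$ for $z\ge1$. Thus $\hat Y$ is a regular supersolution with $\hat Y_1\ge X$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
\emph{Step 1: the bounds at fixed $x$.}
Stopping $B$ when it reaches $x$ gives $\Pi_g(x)\ge\Psi_1(x)$, by Remark \ref{rem:lip} and the reflection principle.

For the upper bound put $\lambda:=\lambda_x$ and $p:=x\lambda/g(\lambda)$, which is at least $2$ by (F1). Let $r:=p/(p-1)$ and $\beta:=\lambda x^{1-r}$. By (G), $s\mapsto g'(e^s)$ is log-convex. So is $g(e^s)=\int_0^1e^sg'(te^s)\,dt$, as a mixture of log-convex functions. The tangent inequality at $s=\log\lambda$ reads $g(z)\ge g(\lambda)(|z|/\lambda)^p$, that is, $g(\beta z)\ge\beta|z|^p/p$.

Let $X$ satisfy \eqref{eq:conc} with $l=g$, and let $\eta>0$. By \eqref{eq:def} there is an admissible control $\beta Z$ such that, on $\{X-E[X]\ge x\}$,
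\[
\int_0^1Z\,dW-\frac1p\int_0^1|Z|^p\,dt\ge\frac{\lambda x-g(\lambda)-\eta}\beta=\frac{x^r}r-\frac\eta\beta .
\]
Lemma \ref{lem:max} gives $\Pi_g(x)\le\Psi_r(x)$. Since $(s\lambda_s)'=\nu(s)\lambda_s$ and $(g^*)'(s)=\lambda_s$,
\[
r=\frac{x\lambda_x}{g^*(x)}=\frac{\int_0^x\nu(s)\lambda_s\,ds}{\int_0^x\lambda_s\,ds}\le\bar\nu(x).
\]
The last step is Chebyshev's integral inequality, as $\nu$ is nonincreasing and $\lambda_s$ is increasing.

\medskip\emph{Step 2: the extremal put.}
Fix $M>1$. In Steps 2--4, $x$ is larger than a threshold depending only on $g$ and $M$, and we set
\[
\lambda:=\lambda_x\ge2,\qquad p:=\pi(\lambda_{Mx}),\qquad r:=\nu(Mx),\qquad\beta:=\lambda x^{1-r}.
\]
We shall prove that
\begin{equation}\label{eq:claim}
\Pi_g(x-x^{-2})\ge(1-M^{-2}-o(1))\,\Psi_r(x).
\end{equation}
If $p>x^{1/4}$, then $\Psi_r(x)=(1+o(1))\Psi_1(x)$ by \eqref{eq:mills}, and \eqref{eq:claim} follows from Step 1. So assume $p\le x^{1/4}$.

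In \eqref{eq:S}--\eqref{eq:D} take $\varepsilon=x^{-3}$, $a=(1+\varepsilon)x$ and $N=Mx$, and define
\[
X:=(x-\beta D_1)^+=\big(x-\lambda x^{2(r-1)}S_1\big)^+ .
\]
Lemma \ref{lem:ext}(c) and \eqref{eq:mills} give $P(X=x)\ge(1-M^{-2}-o(1))\Psi_r(x)$. To obtain \eqref{eq:claim}, it remains to show that $E[X]\le x^{-2}$ and
\begin{equation}\label{eq:goal}
\cE(\mu X)\le\mu E[X]+g(\mu)\qquad\text{for all }\mu>0 .
\end{equation}

By (F2), $g'(z)\ge x(z/\lambda)^{p-1}$ on $[0,\lambda]$, and the reverse inequality holds on $[\lambda,\lambda_{Mx}]$. Hence $\lambda_{Mx}\ge\lambda M^{r-1}\ge\beta\zeta_t$, and
\[
g(z)\le g(\lambda)+\frac{x\lambda}p\big((z/\lambda)^p-1\big)\qquad\text{for }0\le z\le\lambda_{Mx}.
\]
In particular, $g(\beta\zeta_t)\le g(\lambda)-x\lambda/p+\beta\zeta_t^p/p$. By Lemma \ref{lem:ext}(a),
\[
Y_t:=\mu x-\beta D_t+(1-t)\big(g(\lambda)-x\lambda/p\big)
\]
is a regular supersolution. As $D_0=(1+\varepsilon)x^r/r$, we have
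\[
Y_0=\mu x-g^*(x)-\varepsilon x\lambda/r\le\mu x-g^*(x)-x^{-2}.
\]
For $\mu\ge1$ we have $\mu X\le Y_1^+$, so Lemma \ref{lem:plus} yields
\begin{equation}\label{eq:soft}
\cE(\mu X)\le\psi_\theta\big(\mu x-g^*(x)-x^{-2}\big),\qquad\mu\ge1 .
\end{equation}

\medskip\emph{Step 3: large and intermediate positions.}
Define $1\le\mu_1<\mu_2$ by $g(\mu_1)=\sqrt x$ and $g(\mu_2)=e\sqrt x$. For $\mu\ge\mu_1$, \eqref{eq:soft} and Young's inequality give
\[
\cE(\mu X)\le\psi_\theta\big(g(\mu)-x^{-2}\big)\le g(\mu)-x^{-2}+\theta e^{-(\sqrt x-1)/\theta}\le g(\mu).
\]
Since $X\ge0$, this proves \eqref{eq:goal} for $\mu\ge\mu_1$.

By (F2), $g(\lambda)\ge x\lambda/p\ge x^{3/4}$, so $\mu_2\le\lambda$. Using (F2) again, $(\mu_2/\mu_1)^p\ge e$, whence $\mu_2-\mu_1\ge\mu_1/p\ge x^{-1/4}$. Therefore
\[
\mu_1x-g^*(x)\le(\mu_1-\mu_2)x+g(\mu_2)\le e\sqrt x-x^{3/4}\le-\sqrt x .
\]
By \eqref{eq:soft} and monotonicity,
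\[
\cE(\mu X)\le\delta:=\theta e^{-\sqrt x/\theta}\qquad\text{for }0\le\mu\le\mu_1 .
\]
Taking $\mu=1$ gives $E[X]\le\delta\le x^{-2}$, and so $E[X^2]\le x\delta$.

Put $K:=x^5$ and $p_1:=\pi(1)$. For $\mu\ge1/(2K)$, (F2) gives $g(\mu)\ge g(1)(2K)^{-p_1}\ge\delta$. Thus \eqref{eq:goal} holds for all $\mu\ge1/(2K)$.

\medskip\emph{Step 4: small positions.}
Let $0<\mu\le1/(2K)$. We compare $\cE$ with the entropic risk measure of parameter $\gamma:=2g(2K\mu)/(2K\mu)^2$. By (F1) and (F2),
\[
\gamma\le2g(1),\qquad g(z)\le\frac\gamma2|z|^2\ \text{ for }|z|\le2K\mu,\qquad\gamma\mu^2\le2(2K)^{p_1-2}g(\mu).
\]
In particular $0\le\gamma\mu X\le\log2$. So $e^{\gamma\mu X}$ is a Lipschitz function of $S_1$, with constant at most $2\gamma\mu\lambda x^2$. Also $\lambda\le x/g'(1)$ by (F1). By Lemma \ref{lem:ext}(d), the martingale $J_t:=E[e^{\gamma\mu X}|\mathcal F_t]\ge1$ has an integrand bounded by $2\gamma\mu\lambda x^2\cdot2Mx\le2\gamma\mu K$.

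The process $\gamma^{-1}\log J$ therefore has a control $Z$ with $|Z|\le2K\mu$, and drift $-\gamma|Z|^2/2\le-g(Z)$. It is a regular supersolution ending at $\mu X$. Hence
\[
\cE(\mu X)\le\frac{E[e^{\gamma\mu X}]-1}\gamma\le\mu E[X]+\gamma\mu^2E[X^2]\le\mu E[X]+2(2K)^{p_1-2}x\delta\,g(\mu).
\]
The coefficient of $g(\mu)$ tends to $0$ as $x\to\infty$. This proves \eqref{eq:goal} and \eqref{eq:claim}.

To finish (i), apply \eqref{eq:claim} with $M'\in(1,M)$ at the point $x'$ defined by $x'-(x')^{-2}=x$. For large $x$ we have $\nu(M'x')\ge\nu(Mx)$, so $\Psi_{\nu(M'x')}(x')\ge(1-o(1))\Psi_{\nu(Mx)}(x)$. Then let $M'\uparrow M$.

\medskip\emph{Step 5: proof of (ii) and (iii).}
Put $\omega(x):=\nu(x)-\nu(2x)\in[0,1]$, and suppose $\omega(x)=o(1/\log x)$. By monotonicity, $\nu(x)-\nu(Mx)=o(1/\log x)$ for each $M>1$. Moreover,
\[
0\le\bar\nu(x)-\nu(x)\le\sum_{j\ge1}2^{-j}\big(\nu(2^{-j}x)-\nu(x)\big)=\sum_{i\ge1}2^{1-i}\omega(2^{-i}x).
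\]
The terms with $2^i\le\sqrt x$ contribute $o(1/\log x)$, and the others $O(x^{-1/2})$. By \eqref{eq:mills}, both $\Psi_{\bar\nu(x)}(x)$ and $\Psi_{\nu(Mx)}(x)$ are equivalent to $c_{\nu(x)}x^{\nu(x)-2}e^{-x^2/2}$. Now (ii) follows from (i) by letting $M\to\infty$.

For (iii), note that $\Psi_r(x)/\bar\Phi(x)\sim2(c_r/c_1)x^{r-1}$ uniformly in $r\in[1,2]$, and that $\limsup_x(\nu(Mx)-1)\log x=L_g$. If $L_g=\infty$, the lower bound in (i) gives the claim. If $L_g<\infty$, then $\nu(x)\to1$, and the same bound gives $\limsup\Pi_g/\bar\Phi\ge2e^{L_g}$. On the other hand, for $\eta\in(0,1)$ and $x>1$,
\[
\bar\nu(x)-1\le x^{-\eta}+\nu(x^{1-\eta})-1 .
\]
So $\limsup(\bar\nu(x)-1)\log x\le L_g/(1-\eta)$. The upper bound in (i), with $\eta\downarrow0$, gives the reverse inequality.
\end{proof}

\begin{remark}\label{rem:sub}
For $g(z)=|z|^p/p$ with $1<p<2$, the profile gives no uniform tail bound. We compress time as in \cite[Theorem 3.5]{XXZ}. Let $\phi$ be bounded and Lipschitz, with $E[\phi(B_1)]=0$ and $\phi=x$ on $[-n,\infty)$. The martingale integrand of $X:=\phi(B_t/\sqrt t)$ is bounded by $\Lip(\phi)/\sqrt t$ and vanishes after $t$. So $\cE(\lambda X)\le\Lip(\phi)^pt^{1-p/2}g(\lambda)\le g(\lambda)$ for all $\lambda\ge0$, once $t$ is small. Letting $n\to\infty$ shows that $\Pi_g(x)=1$ for every $x>0$.
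\end{remark}

\section{Applications}

\paragraph{3.1 The cost of forcing an event.}
By Girsanov's theorem, every probability measure $Q\ll P$ has a predictable drift $q$ such that $W^Q:=W-\int q\,dt$ is a $Q$-Brownian motion. For an event $A$ with $P(A)>0$, put
\[
\mathsf d_r(A):=\inf\Big\{\Big(E_Q\int_0^1|q_t|^r\,dt\Big)^{1/r}:\ Q\ll P,\ Q(A)=1\Big\}.
\]
F\"ollmer's formula for relative entropy (see \cite{Lehec}) shows that $P(A)=e^{-\mathsf d_2(A)^2/2}$ for every such $A$. For $r<2$ we identify the most expensive events of a given probability.

\begin{theorem}\label{thm:steer}
Let $1<r\le2$. Every event $A$ with $P(A)>0$ satisfies
\[
P(A)\le\Psi_r\big(\mathsf d_r(A)\big).
\]
Equality holds, with $\mathsf d_r(A)=a$, when $A$ is the event that the Bessel process of dimension $2-r$ driven by $B$ and started at $a>0$ reaches $0$ by time $1$.
\end{theorem}

\begin{proof}
We may assume $P(A)<1$. Write $m_t:=P(A|\mathcal F_t)=P(A)+\int_0^tb\,dW$. On $(0,1]$ define
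\[
\xi:=\Psi_r^{-1},\qquad h:=c_r^{-1}\xi^{2-r}e^{\xi^2/2},\qquad G:=\xi^r/r,\qquad s(m):=\int_m^1e^{\xi(u)^2}\,du .
\]
The function $h$ is continuous, $(\xi^2/2)'=-h$ and $G'=-c_r^{-1}e^{\xi^2/2}$. So $G$ and $s$ are $C^2$ on $(0,1]$, with
\[
G''=-hG',\qquad s''=-2hs',\qquad s(0+)=\int_0^\infty e^{v^2}f_r(v)\,dv=\infty .
\]
We use the drift $q_t:=h(m_t)b_t$. For $r=2$ it is F\"ollmer's drift $b_t/m_t$.

We first construct $Q$. For $n>1/P(A)$ let $\sigma_n:=\inf\{t:m_t\le1/n\}\wedge1$. Stopped at $\sigma_n$, the integral $\int q\,dW$ is a BMO martingale, since $m$ and $h(m)$ are bounded. Its stochastic exponential $\Theta$ is therefore a uniformly integrable martingale up to $\sigma_n$ \cite[Theorem 2.3]{Kazamaki}. Let $Q_n:=\Theta_{\sigma_n}\cdot P$.

Under $Q_n$, the process $m$ has drift $h(m)|b|^2$ up to $\sigma_n$, so $s(m_{t\wedge\sigma_n})$ is a bounded martingale. We have $m_{\sigma_n}=1$ on $A_n:=\{\sigma_n=1\}\subseteq A$, and $m_{\sigma_n}=1/n$ elsewhere. Hence $Q_n(A_n^c)=s(m_0)/s(1/n)\to0$. The sets $A_n$ increase, so $Q:=\Theta_11_{\bigcup_nA_n}\cdot P$ is a probability measure carried by $A$. For $C\in\mathcal F_{\sigma_n}$ we have $Q(C)=\lim_kQ_k(C\cap A_k)=Q_n(C)$. Thus $Q$ has drift $q$.

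Next we estimate the cost. Put $V_t:=(1-t)^{1-r/2}G(m_t)$ and $v_t:=\xi(m_t)/\sqrt{1-t}$. Since $G'=-\xi^{r-2}h$ on $(0,1)$, the $Q$-drift of $V$ while $m_t<1$ equals
\[
-\Big(\frac1r-\frac12\Big)v_t^r-\frac12v_t^{r-2}|q_t|^2\le-\frac{|q_t|^r}r .
\]
The inequality holds because $|q|^r$ is a concave function of $|q|^2$. After $m$ reaches $1$, both $V$ and $q$ vanish. So $V_t+\frac1r\int_0^t|q|^r\,du$ is a nonnegative local $Q$-supermartingale on $[0,1)$. This gives $E_Q\int_0^1|q|^r\,dt\le\xi(P(A))^r$, which is the asserted inequality.

For the equality, take $N=\infty$ in \eqref{eq:S} and $A=\{S_1=0\}$, so that $P(A)=\Psi_r(a)$. Let $Q\ll P$ be carried by $A$ and have finite cost. By Lemma \ref{lem:ext}(a) and Young's inequality, $Q$-a.s.,
\[
0=D_1\ge D_0-\frac1r\int_0^1|q_t|^r\,dt+\int_0^1\zeta_t\,dB^Q_t,
\]
where $B^Q$ is the first coordinate of $W^Q$. By Lemma \ref{lem:ext}(b),
\[
\sup_t\zeta_t\le\varepsilon^{1-r}\Big(a+\max_t|B^Q_t|+\int_0^1|q_t|\,dt\Big)^{r-1}\in L^1(Q).
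\]
By Davis' inequality the stochastic integral has mean zero. Hence $E_Q\int_0^1|q|^r\,dt\ge rD_0=(1+\varepsilon)^{1-r}a^r$. Since $A$ does not depend on $\varepsilon$, we get $\mathsf d_r(A)\ge a$.
\end{proof}

\paragraph{3.2 Transport-type inequalities.}
Marton's argument \cite{Marton}, as adapted in \cite[Section 3.2]{Tangpi}, tests a transport inequality on conditioned measures. Testing it instead on the measures constructed above removes the need for an auxiliary PDE when $g$ is a power.

\begin{corollary}
Let $g$, $r$, $l$ and $x$ be as in Theorem \ref{thm:exact}. Suppose that $X\in L^1$ satisfies
\[
l^*\big(E_Q[X]-E[X]\big)\le E_Q\int_0^1g^*(q_t)\,dt
\]
for every $Q\ll P$ with $X\in L^1(Q)$. Then $P(X-E[X]\ge x)\le\Psi_r\big((r\,l^*(x))^{1/r}\big)$.
\end{corollary}

\begin{proof}
Let $A:=\{x\le X-E[X]\le n\}$ and suppose $P(A)>0$. Since $l^*$ is nondecreasing and $g^*(q)=|q|^r/r$, the hypothesis gives $\mathsf d_r(A)^r\ge r\,l^*(x)$. Apply Theorem \ref{thm:steer} and let $n\to\infty$.
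\end{proof}

\paragraph{3.3 Value at risk.}
For $\alpha\in(0,1)$ let $\VaR_\alpha(X):=\inf\{x:P(X>x)\le\alpha\}$.

\begin{corollary}
Let $g(z)=|z|^p/p$ with $2\le p<\infty$, let $r=p/(p-1)$, and put $C_\alpha:=\Psi_r^{-1}(\alpha)^r/r$. Then
\[
\VaR_\alpha(X)\le\inf_{\lambda>0}\frac{\cE(\lambda X)+C_\alpha}\lambda\qquad\text{for all }X\in L^2,
\]
and $C_\alpha$ is the smallest constant with this property.
\end{corollary}

\begin{proof}
Take $l(1)=0$ and $l=\infty$ elsewhere in Theorem \ref{thm:exact}. For $x>0$, this shows that the supremum of $P(X\ge x)$ over all $X$ with $\cE(X)\le0$ is $\Psi_r((rx)^{1/r})$. For $x=C_\alpha$ this equals $\alpha$, and the inequality follows by considering $\lambda X-\cE(\lambda X)$ whenever $\cE(\lambda X)<\infty$. For $0<x<C_\alpha$ the supremum exceeds $\alpha$, so some $X$ has $\cE(X)\le0$ and $\VaR_\alpha(X)\ge x$.
\end{proof}

For $p=2$ one has $C_\alpha=\log(1/\alpha)$, and the bound is the entropic value at risk of Ahmadi-Javid \cite{AJ}.

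\end{document}
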